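# On the convergence of midpoint grid refinement for probabilistic/robust (probust) constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** The implementable grid refinement method for probust constraints adds, at each step, the midpoint that cuts off the most probability. We ask whether it converges once its starting grid is fine enough. We consider affine Gaussian inequalities indexed by an interval, under smoothness and nondegeneracy assumptions and with exactly solved subproblems. If no inequality is redundant at the solution, the answer is yes. Otherwise the method fails for almost every sufficiently fine starting grid, and all its cluster points are infeasible. The outcome is governed by the binary digits of the indices at which redundancy begins. If there is one such index, the successful starting grids form a set of Hausdorff codimension $1-\log_2\frac{1+\sqrt5}{2}$. Keeping neighbouring cells comparable restores convergence from every fine starting grid, with the best possible order $N^{-2}$ in the optimal value for $N$ cells. We also prove failure for a published test problem started from twelve equidistant points.

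**Keywords** Probust constraints · Chance constraints · Semi-infinite optimization · Adaptive discretization · Hausdorff dimension

**Mathematics Subject Classification** 65K05 · 90C15 · 90C34 · 28A80

## 1 Introduction

A probabilistic constraint requires a system of random inequalities to hold with at least a prescribed probability (Prékopa 1995). If the system expresses a requirement at all times, or for all values of a non-stochastic parameter, it has a continuum of members. This leads to problems of the form

$$v^*:=\min\{f(x)\mid \mathbb P(g(x,\xi,t)\le 0\ \ \forall t\in T)\ge p,\ x\in X\}. \tag{1}$$

Such *probust* constraints occur in gas transport (González Grandón et al. 2017) and in the control of partial differential equations (Farshbaf-Shaker et al. 2018; van Ackooij et al. 2026). Their differentiability is studied in van Ackooij et al. (2020).

For computations, $T$ must be replaced by a finite grid. Berthold et al. (2022) alternate between solving the discretized problem and adding the index that most reduces the probability at the current decision; see also the thesis of Berthold (2022). This is a probabilistic counterpart of the method of Blankenship and Falk (1976). They prove convergence when the new index is sought in all of $T$, with tolerances tending to zero.

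That search is expensive. For an interval $T$, the method they implement therefore compares only the midpoints between neighbouring grid points. It performs very well in their experiments. They warn that the restriction may be harmful on grids that are too coarse relative to a Lipschitz constant, and recommend starting from a uniform grid.

Does the midpoint method converge if the starting grid is fine enough? To our knowledge this has not been examined. We answer the question for affine Gaussian inequalities, under the regularity assumptions (A1)–(A3) below and with exact subproblem solutions. The dimensions of $x$ and $\xi$ are unrestricted. For all sufficiently fine starting grids the following holds.

- If no inequality is redundant at the solution, the method converges. Otherwise it converges only from a null set of starting grids (Theorem 1 and Corollary 1).
- The exceptional set contains a Cantor set of grids described by binary expansions without the block 00. If redundancy begins at a single index, we determine its Hausdorff dimension.
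- If redundancy begins at an irrational index, the numbers $N$ for which the uniform starting grid with $N$ cells succeeds have density zero (Corollary 2).
- A starting mesh size $h$ does limit the final error in the optimal value to $O(h^3)$, so the failure is easy to overlook.
- Bisecting any cell more than twice as long as a neighbour restores convergence. The error is then $O(N^{-2})$, and no choice of grids has a better order (Theorem 2).

Several ingredients have precedents. Discretization rates for deterministic semi-infinite programs are due to Still (2001). Grid errors for Gaussian maxima are studied by Azaïs and Chassan (2020) and Imai (2025). Our Lemma 1 is a computation in the style of Rice's formula (Azaïs and Wschebor 2009), and the lower bound in Theorem 2 follows the cube-root law of McClure and Vitale (1975). Cohen et al. (2012) observed that greedy bisection can fail for particular functions and repaired it by forced bisections. Graded meshes are standard for adaptive finite elements (Binev et al. 2004). The Cantor set is a familiar survivor set of the doubling map with a hole (Urbański 1986; Glendinning and Sidorov 2015). What is new is that this set governs an optimization algorithm, and that failure is typical however fine the initial grid is.

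Section 2 states the algorithm and the assumptions and explains the mechanism. Section 3 contains the convergence analysis, and Sect. 4 the repaired method. Section 5 treats the test problem of Berthold et al. (2022).

## 2 The midpoint method

### 2.1 The algorithm

Let $T=[0,1]$, and write $\mathbb P(W)$ for $\mathbb P(\xi\in W)$. For $I\subseteq T$ put

$$Z(x,I):=\{z\in\mathbb R^s\mid g(x,z,t)\le0\ \ \forall t\in I\},\qquad \varphi(x,I):=\mathbb P(Z(x,I)).$$

A *grid* is a finite set $I\subseteq T$ containing 0 and 1. Its *cells* are the closed intervals between neighbouring points, and $h(I)$ is the largest cell length. The discretized problem is

$$v(I):=\min\{f(x)\mid\varphi(x,I)\ge p,\ x\in X\}. \tag{2}$$

Its value is nondecreasing in $I$ and at most $v^*$. Given $x$ and $I$, the *gain* of a cell $J$ with midpoint $m_J$ is

$$\Delta_J:=\mathbb P(G_J),\qquad G_J:=\{z\in Z(x,I)\mid g(x,z,m_J)>0\}.$$

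Thus $\Delta_J=\varphi(x,I)-\varphi(x,I\cup\{m_J\})$.

**Algorithm 1** (midpoint method)

1. Choose a grid $I_0$ and set $k:=0$.
2. (Upper level) Let $x^k$ be a global solution of (2) for $I_k$.
3. (Lower level) Choose a cell $J$ of largest gain for $(x^k,I_k)$ and set $I_{k+1}:=I_k\cup\{m_J\}$.
4. Increase $k$ by one and go to 2.

This is the rule (19) of Berthold et al. (2022), with exact probabilities and exact upper level solutions. Ties may be broken arbitrarily, and any resulting sequence is called a *run*.

### 2.2 Assumptions

**(A1)** The set $X\subseteq\mathbb R^n$ is compact, $f$ and $g$ are continuous, and $\xi$ is standard Gaussian in $\mathbb R^s$ with $s\ge2$. Problem (1) has a unique solution $x^*$. For $x$ near $x^*$,

$$g(x,z,t)=\langle a(x,t),z\rangle-1$$

with $a$ of class $C^2$. The curve $\gamma:=a(x^*,\cdot)$ is injective with $\gamma'\neq0$ everywhere, and $Z:=Z(x^*,T)$ is bounded.

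Affine Gaussian inequalities that hold strictly at the mean take this form after standardizing $\xi$ and dividing by the slack at the mean.

**(A2)** The function $\psi(x):=\varphi(x,T)-p$ vanishes at $x^*$. There are $\lambda,c_0,c_1>0$ such that

$$f(x)-v^*\ge\lambda\psi(x)-c_1\psi(x)^2+c_0\|x-x^*\|^2\quad\text{for }x\in X\text{ near }x^*. \tag{3}$$

Moreover, there is a direction $d$ such that, as $\sigma\downarrow0$,

$$x^*+\sigma d\in X,\qquad f(x^*+\sigma d)=v^*-\lambda\sigma+o(\sigma),\qquad\psi(x^*+\sigma d)=-\sigma+o(\sigma). \tag{4}$$

For an interior solution with $f,\psi\in C^2$ and an active constraint, (A2) follows from $\nabla f(x^*)=\lambda\nabla\psi(x^*)\ne0$, $\lambda>0$, and the usual second order sufficient condition.

To describe redundancy, put

$$L_t:=\{z\mid\langle\gamma(t),z\rangle=1,\ \langle\gamma'(t),z\rangle=0\},\qquad E:=\{t\in T\mid L_t\cap Z\ne\emptyset\}.$$

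We call the indices in $E$ *essential*. An index in $(0,1)\setminus E$ is *redundant*: its inequality holds strictly on all of $Z$. The nondegenerate contact points of $t$ form the relatively open subset

$$R_t:=\{z\in L_t\mid\langle\gamma''(t),z\rangle<0,\ \langle\gamma(u),z\rangle<1\ \ \forall u\ne t\}$$

of $L_t$.

**(A3)** The set $E$ is a nonempty finite union of closed intervals of positive length. Its boundary points in $(0,1)$ are the *transition indices* $t_1,\dots,t_r$. For every other $t\in E$ one has $R_t\neq\emptyset$. For each $i$, the set $L_{t_i}\cap Z$ is a single point $z_i$, one has $\langle\gamma''(t_i),z_i\rangle<0$, and $\gamma(t_i)$ is an extreme point of $\operatorname{conv}\gamma(T)$.

There are redundant indices exactly when $r\ge1$.

**Example 1** Let $\beta>0$ and $0<p<1$. Consider the least $x$ that bounds a damped oscillation with probability $p$:

$$\mathbb P\big(e^{-\beta t}(\xi_1\cos2\pi t+\xi_2\sin2\pi t)\le x\ \ \forall t\in[0,1]\big)\ge p.$$

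Take for $X$ a compact interval in $(0,\infty)$ with $x^*$ in its interior. Then (A1) holds, and so does (A2), because $\psi$ is smooth with positive derivative.

Let $y$ be the oscillation of this form with $y(0)=1$ and $y'(0)=0$. The only point $z$ of $L_t$ satisfies $\langle\gamma(u),z\rangle=y(u-t)$. One has $y''(0)<0$ and $y<1$ on $(0,\infty)$. There is $t_1\in(1/2,1)$ with $y<1$ on $(-t_1,0)$ and $y>1$ on $[-1,-t_1)$. Hence $E=[0,t_1]$. Only the indices 0 and $t_1$ are active at $z_1$, so $\gamma(t_1)$ is extreme. Thus (A3) holds with $r=1$.

### 2.3 The mechanism

As an illustration, consider the inequalities

$$z_1\le x-z_2^2+(t-z_2)^2\quad(t\in T),$$

which are affine in $z$, together with one fixed inequality $z_2\le t_1$. On a grid, the strongest inequality is the one whose index is nearest to $z_2$. The midpoint of a cell $[b,b+\ell]$ is nearest only if $z_2\geq b+\ell/4$. So if $b<t_1\le b+\ell/4$, the cell has gain zero forever, although the indices in $(b,t_1]$ are needed. Bisection must keep $t_1$ out of the first quarter of its cell at *every* depth.

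We return to the general setting. Call a cell *essential* if its interior meets $E$, and let $H=H(I)$ be the largest length of an essential cell. Every point of $E$ lies in an essential cell.

Suppose that $E$ lies to the left of $t_i$; the other case is always treated by reflection. Among the intervals obtained by $j$ bisections from the cells of $I_0$, let $[b,b+\ell]$ be the one with $b<t_i\le b+\ell$. We call it the *depth $j$ cell* at $t_i$ and put

$$\theta_{i,j}:=(t_i-b)/\ell\in(0,1],\qquad\theta_i:=\theta_{i,0}.$$

We always use non-terminating binary expansions. Then $\theta_{i,j}$ arises from $\theta_i$ by deleting the first $j$ digits. Let

$$\mathcal C:=\{\theta\in(0,1]\mid\text{the expansion of }\theta\text{ does not contain }00\}.$$

If $\theta_i\in\mathcal C$, then $\theta_{i,j}\ge0.0101\ldots=1/3$ for all $j$.

Two things are missing from the illustration. First, the transition indices move with $x^k$. Quadratic growth alone bounds this motion by $O(H)$, which is the size of a cell, whereas we need $o(H)$. Second, a critical cell might be bisected early, while the rest of the grid is still coarse. Proposition 1 and Lemma 2(c) deal with these points.

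## 3 Convergence analysis

We assume (A1)–(A3) in this section and the next. Put $\rho:=\|x-x^*\|$. A statement holds *locally* if it holds whenever $h(I)$ and $\rho$ are below a threshold depending only on the problem. The letters $c,C$ denote positive constants depending only on the problem.

Since $Z$ is bounded, $\max_t\langle\gamma(t),z\rangle\ge c\|z\|$. Hence, locally, all sets $Z(x,I)$ lie in a fixed ball $B$. On $B$ the law of $\xi$ is comparable to Lebesgue measure.

### 3.1 Estimates for single cells

For a cell $J$, let $D_J$ be the set of $z\in Z(x,I)$ for which $g(x,z,\cdot)$ has a positive maximum whose smallest maximizer lies in $J$. These sets partition $Z(x,I)\setminus Z(x,T)$.

**Lemma 1**

*(a) Locally, for every interval $J\subseteq T$, the points $z\in B$ for which both $g(x,z,\cdot)$ and $g_t(x,z,\cdot)$ have a zero in $J$ have probability at most $C|J|^3$. In particular, $\Delta_J\le C|J|^3$ and $\mathbb P(D_J)\le C|J|^3$ for every cell.*

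*(b) There is a function $w\ge0$ on $T$, positive exactly where $R_t\ne\emptyset$, with the following property. Let $x_k\to x^*$, let $I_k$ be grids with $h(I_k)$ below the local threshold, and let cells $J_k$ of $I_k$ shrink to a point $t$. Then*

$$\liminf_k\Delta_{J_k}/|J_k|^3\ge w(t)/32.$$

*If also $H(I_k)\to0$ and $t$ lies outside a fixed null set, then*

$$\lim_k\mathbb P(D_{J_k})/|J_k|^3=w(t)/24.$$

*Proof* (a) We may assume that $\ell:=|J|$ is small. The points in question satisfy

$$|g(x,z,m_J)|\le C\ell^2,\qquad|g_t(x,z,m_J)|\le C\ell.$$

If such a point exists, then $a$ and $a_t$ are uniformly linearly independent at $(x,m_J)$, since $\|a_t\|\ge c$ and $z\in B$. The two inequalities therefore cut out a subset of $B$ of volume at most $C\ell^3$.

(b) If $\gamma(t)$ and $\gamma'(t)$ are dependent, then $L_t=\emptyset$, and $G_{J_k}$ and $D_{J_k}$ are eventually empty. We put $w(t):=0$. Otherwise, with $\nu$ the density of $\xi$, put

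$$w(t):=\|\gamma(t)\wedge\gamma'(t)\|^{-1}\int_{R_t}\langle\gamma''(t),\zeta\rangle^2\,\nu(\zeta)\,d\mathcal H^{s-2}(\zeta).$$

Write $\ell_k=|J_k|$ and $m_k=m_{J_k}$. Parametrize $z$ by its orthogonal projection $\zeta$ onto $L_t$ and by

$$\alpha=g(x_k,z,m_k)/\ell_k^2,\qquad\beta=g_t(x_k,z,m_k)/\ell_k.$$

The Jacobian is $\ell_k^3(\|\gamma(t)\wedge\gamma'(t)\|^{-1}+o(1))$. The parameters of points in $G_{J_k}\cup D_{J_k}$ are uniformly bounded.

Fix $(\alpha,\beta,\zeta)$ and put $\kappa:=-\langle\gamma''(t),\zeta\rangle$. Then $z\to\zeta$ and, uniformly for $|\sigma|\le1/2$,

$$g(x_k,z,m_k+\sigma\ell_k)/\ell_k^2\to q(\sigma):=\alpha+\beta\sigma-\kappa\sigma^2/2.$$

Suppose that $\zeta\in R_t$. For large $k$, the function $g(x_k,z,\cdot)$ is concave on a fixed neighbourhood of $t$ and negative outside it. If it is nonpositive at the ends of $J_k$ and positive somewhere inside, it is therefore nonpositive off $J_k$. So for almost all $(\alpha,\beta)$, the indicators of $G_{J_k}$ and $D_{J_k}$ converge to those of

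$$\{q(\pm\tfrac12)<0<q(0)\}\qquad\text{and}\qquad\{q(\pm\tfrac12)<0<\max_{|\sigma|\le1/2}q(\sigma)\}.$$

These sets have areas $\kappa^2/32$ and $\kappa\int_{-1/2}^{1/2}\frac\kappa2(\frac12-|\sigma|)^2d\sigma=\kappa^2/24$. Fatou's lemma gives the first claim.

The second claim follows by dominated convergence once we show that the points $\zeta\notin R_t$ contribute nothing. There are three cases.

- If $\kappa\le0$, then $q$ is convex, and the indicator of $D_{J_k}$ tends to zero for almost all $(\alpha,\beta)$.
- If $\zeta\notin Z$, rescaling $\zeta$ shows that $\langle\gamma(\cdot),\zeta\rangle$ attains its maximum, which exceeds 1, in $E\cup\{0,1\}$. As $H(I_k)\to0$, eventually $z\notin Z(x_k,I_k)$.
- Otherwise $\zeta\in Z$, $\kappa>0$, and a second index is active at $\zeta$. By injectivity of $\gamma$, the convex body $Z$ then has two supporting hyperplanes at $\zeta$.

The boundary points of a convex body in $\mathbb R^s$ with more than one supporting hyperplane form an $\mathcal H^{s-1}$-null set (Schneider 2014, Sect. 2.2). On the $(s-1)$-dimensional $C^1$ manifold $\{(t,\zeta)\mid\zeta\in L_t,\ \kappa\ne0\}$, the map $(t,\zeta)\mapsto\zeta$ is an immersion. By Fubini's theorem, the third case is null in $L_t$ for almost every $t$. □

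The next lemma describes the cells near a transition index. We put

$$\eta=\eta(x,I):=\max\{g(x,z,t)\mid z\in Z(x,I),\ t\in T\}\ge0.$$

**Lemma 2** *Let $E$ lie to the left of $t_i$. There is an arbitrarily small closed interval $U_i$ around $t_i$ such that the following holds locally, for cells $J=[b,b+\ell]$ and $J'$ contained in $U_i$.*

*(a) If $t\in U_i$ is active at some $z\in Z(x,T)$, then $t\le t_i+C\rho$.*

*(b) There is a constant $C_1$ such that $t_i-b\ge\max\{\ell/3,C_1\rho\}$ implies $\Delta_J\ge c\ell^{s+1}$.*

*(c) If $J$ lies to the left of $J'$, then*

$$\frac{\Delta_J}{|J|^3}\ge c\,\frac{\max\{\Delta_{J'},\mathbb P(D_{J'})\}}{|J'|^3}.$$

*(d) If $G_J\neq\emptyset$, then $t_i-b\ge(\frac14-\varepsilon(\ell))\ell-C(\rho+\eta)$. Here $\varepsilon$ depends only on the problem, and $\varepsilon(\ell)\to0$ as $\ell\downarrow0$.*

*Proof* We first construct coordinates near $z_i$. Put $\kappa_0:=-\langle\gamma''(t_i),z_i\rangle$. Choose an open interval $U\ni t_i$ with $E\cap U=\{t\in U\mid t\le t_i\}$, so small that

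$$0.9\kappa_0\le-g_{tt}(x,z,t)\le1.1\kappa_0\qquad(t\in U) \tag{5}$$

for $(x,z)$ near $(x^*,z_i)$. For such $(x,z)$, the function $\langle a(x,\cdot),z\rangle$ has a unique maximizer $\tau(x,z)$ in $U$, with value $M(x,z)$. Both are $C^1$ functions. For $u\in T\setminus U$ put

$$Q_u(x,z):=\langle a(x,u),z\rangle/M(x,z).$$

The functions $\tau$ and $Q_u$ are constant along rays in $z$. By the definition of $E$,

$$Q_u(x^*,z)\le1\ \ \forall u\in T\setminus U\quad\Longrightarrow\quad\tau(x^*,z)\le t_i. \tag{6}$$

Let $A$ be the compact set of indices outside $U$ that are active at $z_i$. Since $\gamma(t_i)$ is extreme and $\gamma$ is injective, there is $e_0$ with $\langle\gamma(u)-\gamma(t_i),e_0\rangle<0$ for all $u\in A$. Put $e:=e_0-\langle\gamma(t_i),e_0\rangle z_i$. Then $\langle\gamma(t_i),e\rangle=0$, and $\langle\gamma(u),e\rangle<0$ on $A$. Hence there is a neighbourhood $A'$ of $A$ in $T\setminus U$ such that, near $(x^*,z_i)$,

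$$\partial_eQ_u\le-c\quad(u\in A'),\qquad Q_u\le1-c\quad(u\notin U\cup A').$$

Apply (6) to $z_i+\sigma e'$, with $\sigma>0$ small and $e'$ near $e$. This gives $\partial_{e'}\tau(x^*,z_i)\le0$ for all such $e'$. Since $\nabla_z\tau(x^*,z_i)=\gamma'(t_i)/\kappa_0\ne0$, we conclude that $\partial_e\tau(x^*,z_i)<0$.

Next let $\delta:=\max\{0,\max_uQ_u(x,z)-1\}$ and apply (6) to $z+C(\delta+\rho)e$. Since $\tau$ and $Q_u$ are Lipschitz, we obtain, near $(x^*,z_i)$,

$$\tau(x,z)\le t_i+C(\delta+\rho). \tag{7}$$

Let $\Pi$ be the orthogonal projection onto $\{z_i,e\}^\perp\cong\mathbb R^{s-2}$, and use the coordinates

$$y:=M(x,z)-1,\qquad\tau=\tau(x,z),\qquad\zeta:=\Pi z/\langle\gamma(t_i),z\rangle.$$

Their differential at $(x^*,z_i)$ maps $z_i$ to $(1,0,0)$ and $e$ to $(0,\partial_e\tau,0)$. Its last component is $\Pi$, so it is invertible. For $x$ near $x^*$, these coordinates map a neighbourhood of $z_i$ onto a fixed small box around $(0,t_i,0)$. The map and its inverse are $C^1$ jointly in $x$.

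In the new coordinates $Q_u$ does not depend on $y$. Moving along $e$ leaves $\zeta$ fixed, so

$$\partial_\tau Q_u(x,\tau,\zeta)\ge c\qquad(u\in A'). \tag{8}$$

The inequality with index $u\notin U$ reads $(1+y)Q_u\le1$. For $u\notin U\cup A'$ it holds throughout the box, if the box is small enough.

Choose $U_i$ inside the $\tau$-range of the box. By compactness and the uniqueness of $z_i$, we may take it so small that, locally, the box contains every $z\in Z(x,I)$ with $g(x,z,t)\ge0$ for some $t\in U_i$.

Finally, associate with $J$ the rectangle

$$\Gamma_J:=\{(y,\tau)\mid0.05\le2y/(\kappa_0\ell^2)\le0.08,\ \ 0.3\le(\tau-b)/\ell\le0.31\},$$

whose area is $c\ell^3$. Let $(y,\tau)\in\Gamma_J$. By (5), $g$ is positive at $m_J$, because $0.05>1.1\cdot0.2^2$. It is negative on $U\setminus\operatorname{int}J$, because $0.08<0.9\cdot0.3^2$. As $y=O(\ell^2)$, for any fixed $c'>0$ we have, locally,

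$$(y,\tau)\in\Gamma_J,\quad Q_u(x,\tau,\zeta)\le1-c'\ell\ \ \forall u\in I\cap A'\quad\Longrightarrow\quad(y,\tau,\zeta)\in G_J. \tag{9}$$

We now prove the four assertions.

(a) This is (7) with $\delta=0$.

(b) On $\Gamma_J$ we have $t_i-\tau\ge0.07(t_i-b)$. By (8) and $Q_u(x^*,t_i,0)\le1$,

$$Q_u(x,\tau,\zeta)\le1-c(t_i-b)+C(\rho+\|\zeta\|)\qquad(u\in A').$$

If $C_1$ is large, (9) applies to all $\zeta$ in a ball of radius $c\ell$.

(c) Let $W$ consist of the points of $Z(x,I)$ at which $g$ is positive somewhere in $J'$. It contains $G_{J'}$ and $D_{J'}$. Its points satisfy $\tau\in J'$ and $0<y\le C|J'|^2$.

Let $V$ be the set of their $\zeta$-coordinates. It is $\sigma$-compact; let $|V|$ be its measure (counting measure if $s=2$). Then $\mathbb P(W)\le C|J'|^3|V|$.

For each $\zeta\in V$ there is $\tau'\in J'$ with $Q_u(x,\tau',\zeta)\le1$ for all $u\in I\cap A'$. On $\Gamma_J$ we have $\tau\le\tau'-\ell/2$. So (8) and (9) give $\Gamma_J\times V\subseteq G_J$, and $\Delta_J\ge c\ell^3|V|$.

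(d) Let $z\in G_J$. Then $\tau\in J$, and Taylor's formula at $\tau$ gives

$$\kappa_1(m_J-\tau)^2<2y\le\kappa_2(\tau-b)^2,$$

where $\kappa_1,\kappa_2$ are values of $-g_{tt}(x,z,\cdot)$ on $J$. Their ratio tends to 1 uniformly as $\ell\downarrow0$. Hence $\tau-b\ge(\frac14-\varepsilon(\ell))\ell$. Since $M>1$, we have $\delta\le\eta$, and (7) completes the proof. □

Fix small disjoint intervals $U_i$. Remove from $E$ much smaller open neighbourhoods of the $t_i$, and call the remaining nonempty compact set $K$. Locally, every essential cell either meets $K$ or lies, together with its neighbours, in some $U_i$. Since $w>0$ on $K$, Lemma 1(b) and a compactness argument give, locally,

$$\Delta_J\ge c|J|^3\qquad\text{for all cells }J\text{ meeting }K. \tag{10}$$

In particular, the largest gain is positive.

### 3.2 Stability of the upper level problem

Let $\Lambda(x,I)$ be the sum of $\mathbb P(D_J)$ over the essential cells. By Lemma 1(a), $\Lambda\le CH^2$.

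**Lemma 3** *Locally,*

$$\eta\le C(H+\rho)^2,\qquad\Lambda\le\varphi(x,I)-\varphi(x,T)\le\Lambda+C\rho^3.$$

*Proof* Let $z\in Z(x,I)$, and let $g(x,z,\cdot)$ have a positive maximum at $t$. Then $t\in(0,1)$, and $t$ is active at a multiple of $z$ that lies in $Z(x,T)$. By compactness, $t$ is close to $E$ when $\rho$ is small. So either $t\in E$, or Lemma 2(a) gives $|t-t_i|\le C\rho$ for some $i$. In both cases $\operatorname{dist}(t,I)\le H+C\rho$, and Taylor's formula at $t$ gives the bound on $\eta$.

Suppose that $t$ lies in an inessential cell. Then an endpoint of that cell lies between $t_i$ and $t$. Hence both $g$ and $g_t$ have a zero within distance $C\rho$ of $t_i$. By Lemma 1(a), such points $z$ have total probability at most $C\rho^3$. □

For $t\notin I$, let $\ell_I(t)$ be the length of the cell containing $t$.

**Proposition 1** *There are $h_0>0$ and a nondecreasing function $\omega$, with $\omega(H)\to0$ as $H\downarrow0$, such that the following holds. If $h(I)\le h_0$ and $x$ solves (2), then*

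$$\rho\le\omega(H)H,\qquad v^*-v(I)\le C\Lambda(x,I), \tag{11}$$

$$\Big|v^*-v(I)-\frac\lambda{24}\int_Ew\,\ell_I^2\,dt\Big|\le\omega(H)H^2. \tag{12}$$

*Proof* Solutions of (2) exist, because $\varphi(\cdot,I)$ is upper semicontinuous. Suppose that $h(I_k)\to0$ and that corresponding solutions $x_k$ converge to $\bar x$. A point that lies in infinitely many sets $Z(x_k,I_k)$ lies in $Z(\bar x,T)$. Therefore

$$\varphi(\bar x,T)\ge\limsup_k\varphi(x_k,I_k)\ge p.$$

Since $f(\bar x)\le v^*$, it follows that $\bar x=x^*$ and $\limsup_k\psi(x_k)\le0$.

Thus, for small $h_0$, the local estimates and (3) apply to every solution $x$ of (2). By Lemma 3, $\psi(x)\ge-\Lambda-C\rho^3$, and $|\psi(x)|$ is small. The function $y\mapsto\lambda y-c_1y^2$ increases near zero, so (3) gives

$$0\ge v(I)-v^*\ge-\lambda\Lambda-2c_1\Lambda^2+\tfrac12c_0\rho^2. \tag{13}$$

This proves the second part of (11) and the preliminary bound $\rho\le CH$.

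It remains to consider a sequence of grids with $h(I_k)\le h_0$ and $H_k:=H(I_k)\to0$. Put $\Lambda_k:=\frac1{24}\int_Ew\,\ell_{I_k}^2dt$. We claim that, for *every* sequence $x_k\to x^*$,

$$\Lambda(x_k,I_k)=\Lambda_k+o(H_k^2). \tag{14}$$

Indeed, the left side is the integral over the essential cells of $\ell_{I_k}(t)^2\,\mathbb P(D_J)/|J|^3$, where $J$ is the cell containing $t$. These cells cover $E$ and an additional set of measure at most $rH_k$. So (14) follows from Lemma 1 by dominated convergence.

Fix $\delta>0$ and put $\sigma_k:=\max\{0,\Lambda_k-\delta H_k^2\}$. By (4), (14) and Lemma 3, the point $x^*+\sigma_kd$ is feasible for $I_k$ when $k$ is large. As $\delta$ is arbitrary,

$$v(I_k)\le v^*-\lambda\Lambda_k+o(H_k^2).$$

On the other hand, (13) and (14), applied to the solutions, give

$$v(I_k)\ge v^*-\lambda\Lambda_k+\tfrac12c_0\rho_k^2-o(H_k^2).$$

Together these yield $\rho_k=o(H_k)$ and the expansion (12). □

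From now on $h_0$ is so small that all local statements apply to solutions of (2) and $C_1\omega(h_0)\le1/3$. We also require that cells containing different transition indices are distinct and not adjacent, and that they do not contain 0 or 1.

**Lemma 4** *Let $h(I_0)\le h_0$, let $I_1,I_2,\dots$ arise by successive bisections, and let $x^k$ solve (2) for $I_k$. If every essential cell is eventually bisected, then $x^k\to x^*$. Otherwise $\lim f(x^k)<v^*$, and every cluster point of $(x^k)$ is infeasible for (1).*

*Proof* Only finitely many descendants of the initial cells exceed any given length. In the first case, therefore, $H(I_k)\to0$, and (11) applies.

Suppose that an essential cell $J$ is never bisected. Choose $t\in\operatorname{int}J$ and $z\in R_t$. For small $\delta>0$, a fixed ball around $(1+\delta)z$ lies in $Z(x,T\setminus\operatorname{int}J)\setminus Z(x,T)$ for all $x$ near $x^*$. So near $x^*$, the difference $\varphi(x,I_k)-\varphi(x,T)$ has a positive lower bound independent of $k$. By (4), some fixed point $x^*+\sigma d$ with objective value below $v^*$ is feasible for every $I_k$. Cluster points then have objective value below $v^*$, so they are infeasible. □

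### 3.3 The main result

**Theorem 1** *Assume (A1)–(A3), and consider any run of Algorithm 1 with $h(I_0)\le h_0$.*

*(i) If $\theta_i\in\mathcal C$ for all $i$, and in particular if $r=0$, then $x^k\to x^*$.*

*(ii) If $r\ge1$ and $x^k\to x^*$, then*

$$\liminf_{j\to\infty}\ \max_{1\le i\le r}\theta_{i,j}\ge\tfrac14.$$

*(iii) If $x^k\not\to x^*$, then all cluster points are infeasible, and*

$$0<v^*-\lim_kf(x^k)\le C\,h(I_0)^3.$$

*Proof* The lengths of the selected cells tend to zero. By Lemma 1(a), so do their gains. Consequently,

$$\text{a cell whose gain stays bounded away from zero is eventually bisected.} \tag{15}$$

(i) Suppose that $H(I_k)\not\to0$. Then $H(I_k)$ equals some $H>0$ for all large $k$, and some essential cell $J$ of length $H$ is never bisected.

If $J$ meets $K$, its gain is at least $cH^3$ by (10). Otherwise $J=[b,b+H]\subseteq U_i$ for some $i$. Either $J$ lies to the left of $t_i$, or it is the depth $j$ cell at $t_i$ for some $j$. Since $\theta_i\in\mathcal C$, in both cases $t_i-b\ge H/3$. By (11), $C_1\rho_k\le H/3$ for large $k$, so Lemma 2(b) gives $\Delta_J\ge cH^{s+1}$.

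Both cases contradict (15). Hence $H(I_k)\to0$, and (11) gives convergence.

(ii) Fix $j$. By Lemma 4, the depth $j$ cell $J_i$ at $t_i$ is bisected at some iteration $k_i$. At that iteration its gain is maximal and positive. For every cell $J$ meeting $K$ we therefore have

$$c|J|^3\le\Delta_J\le\Delta_{J_i}\le C|J_i|^3.$$

Every other essential cell $J\ne J_i$ contained in $U_i$ lies to the left of $J_i$, so Lemma 2(c) gives

$$c\,\Delta_{J_i}|J|^3/|J_i|^3\le\Delta_J\le\Delta_{J_i}.$$

In both cases $|J|\le C|J_i|\le C2^{-j}$, and cells only shrink afterwards.

Choose $i$ with $k_i$ largest. At that iteration the bound holds near all transition indices, so $H\le C2^{-j}$. By (11) and Lemma 3,

$$\rho+\eta=o(2^{-j})\qquad(j\to\infty).$$

The length of $J_i$ is at least $2^{-j}$ times the smallest initial cell length, and $G_{J_i}\neq\emptyset$. Lemma 2(d) now gives $\theta_{i,j}\ge\frac14-o(1)$.

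(iii) By Lemma 4, only the upper bound remains. Put $h:=h(I_0)$, so that $C_1\rho_k\le h$ for all $k$. An essential cell that is not contained in any interval $[t_i-h,t_i+h]$ satisfies (10) or the hypothesis of Lemma 2(b) at every iteration. By (15), the largest length of such cells tends to zero, and so does their contribution to $\Lambda$. The remaining cells contribute at most $Ch^3$ by Lemma 1(a). Now apply (11). □

We identify a grid having $N$ cells with the vector of its interior points in $\mathbb R^{N-1}$.

**Corollary 1** *Assume (A1)–(A3) with $r\ge1$. Let $\mathcal S_N$ be the set of grids with $N$ cells and $h(I_0)<h_0$ from which some run of Algorithm 1 converges to $x^*$. Then $\mathcal S_N$ has Lebesgue measure zero. If $r=1$ and $N$ is large enough, then*

$$\dim_H\mathcal S_N=N-2+\log_2\frac{1+\sqrt5}2.$$

*Proof* Grids containing a transition index lie in finitely many hyperplanes and can be ignored. Near any other grid, replace one endpoint of the cell containing $t_i$ by $\theta_i$, for each $i$. This is a smooth change of coordinates.

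For almost every $(\theta_1,\dots,\theta_r)$, the block 000 occurs at the same position in all $r$ expansions infinitely often. Then $\max_i\theta_{i,j}\le1/8$ for infinitely many $j$, and Theorem 1(ii) excludes convergence.

Let $r=1$. We use two standard facts (Falconer 2014). A self-similar set satisfying the open set condition, with ratios $\varrho_l$, has the dimension $D$ given by $\sum_l\varrho_l^D=1$. Taking the product with an $m$-dimensional box adds $m$ to the dimension.

The expansions in $\mathcal C$ are the concatenations of the blocks 1 and 01. So $D_*:=\dim_H\mathcal C$ solves $2^{-D}+2^{-2D}=1$, that is, $D_*=\log_2\frac{1+\sqrt5}2$. For large $N$, every $\theta_1\in(0,1)$ is realized by an admissible grid. Theorem 1(i) gives the lower bound.

Conversely, suppose that $\liminf_j\theta_{1,j}\ge1/4$, and fix $L\geq1$. From some digit on, every block 00 is followed by $L$ ones. So a tail of the expansion is a concatenation of the blocks $1$, $01$ and $001^L$. Such numbers lie in countably many copies of a self-similar set whose dimension solves

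$$2^{-D}+2^{-2D}+2^{-(L+2)D}=1.$$

This solution tends to $D_*$ as $L\to\infty$, which gives the upper bound. □

Uniform grids themselves form a null set, so they need a separate statement.

**Corollary 2** *Assume (A1)–(A3), and let some $t_i$ be irrational. The integers $N$ for which some run converges to $x^*$ from the uniform grid with $N$ cells have natural density zero.*

*Proof* By (11) and Lemma 3, $\rho+\eta=o(1/N)$ as $N\to\infty$, uniformly over all iterations. Fix $L$, and let $N$ be large. By Lemma 2(d), a depth $j$ cell at $t_i$ with $j<3L$ and $\theta_{i,j}\le1/8$ has $G_J=\emptyset$ whenever it is present. It is never bisected, so the run fails by Lemma 4.

Convergence thus requires that none of the first $L$ triples of digits of $\theta_i$ be 000. This confines $\theta_i$ to a finite union of intervals of total length $(7/8)^L$. By Weyl's theorem, $\theta_i=\pm Nt_i \bmod 1$ is equidistributed. Let $L\to\infty$. □

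**Remark 1** The last proof uses only that each bisected cell has $G_J\ne\emptyset$ at a solution of (2) for the current or an earlier grid. Corollary 2 therefore also covers the variant of Berthold et al. (2022) that adds several midpoints between two upper level solves.

## 4 A convergent variant

Lemma 2(c) suggests a remedy. The probability missed in a stalled cell is visible in the gain of its neighbour, provided the two have comparable lengths.

**Algorithm 2** (graded midpoint method) Proceed as in Algorithm 1, with one change in step 3. If some cell is more than twice as long as one of its neighbours, bisect such a cell. Otherwise bisect a cell of largest gain.

We call the two kinds of step *forced* and *greedy*. A forced step needs no probability evaluation.

**Theorem 2** *Assume (A1)–(A3), and let $h(I_0)\le h_0$. Let $\ell_0$ be the smallest cell length of $I_0$, and let $N_k$ be the number of cells of $I_k$. Every run of Algorithm 2 satisfies $x^k\to x^*$ and*

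$$v^*-f(x^k)\le CN_k^{-2}\qquad\text{whenever }N_k>1/\ell_0.$$

*Conversely, every grid $I$ with $N$ cells satisfies $v^*-v(I)\ge cN^{-2}$.*

*Proof* Consider a greedy iteration $j$, with largest gain $\delta_j$. Every essential cell $J'$ satisfies $\mathbb P(D_{J'})\le C\delta_j$. If $J'$ meets $K$, this follows from Lemma 1(a) and (10). Otherwise apply Lemma 2(c) to $J'$ and its neighbour on the essential side, which is at least half as long. By (11),

$$v^*-v(I_j)\le CN_j\delta_j. \tag{16}$$

Forced steps never decrease the smallest cell length. Let $N_k>1/\ell_0$. Then $I_k$ has a cell shorter than $\ell_0$, so a greedy step has occurred. Let $j<k$ be a greedy iteration with $\delta_j$ minimal.

By Lemma 1(a), every cell bisected greedily before iteration $k$ had length at least $c\delta_j^{1/3}$. Hence all cells of $I_k$ have length at least $\min\{\ell_0,c\delta_j^{1/3}/2\}$. This forces $\delta_j\le CN_k^{-3}$. By monotonicity and (16),

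$$v^*-v(I_k)\le v^*-v(I_j)\le CN_k^{-2}.$$

Lemma 4 now gives $x^k\to x^*$.

For the converse, put $N':=\max\{N,N_*\}$ with a large fixed integer $N_*$. Add to $I$ the uniform grid with $N'$ cells. The resulting grid $I'$ has at most $2N'$ cells, $h(I')\le1/N'$, and $v(I')\ge v(I)$. The integral of $1/\ell_{I'}$ over $T$ is the number of cells, so Hölder's inequality gives

$$\int_Ew\,\ell_{I'}^2\,dt\ge(2N')^{-2}\Big(\int_Ew^{1/3}dt\Big)^3.$$

The last integral is positive, and (12) proves the claim if $N_*$ is large enough. □

## 5 An application to a published test problem

Table 1 of Berthold et al. (2022) concerns the minimization of $x_1^2+x_2^2$ over $\mathbb R^2$ subject to

$$\mathbb P\big(\langle a_1(t),\xi\rangle\le x_1,\ \langle a_2(t),\xi\rangle\le2x_2\ \ \forall t\in[0,2\pi]\big)\ge0.9. \tag{17}$$

Here $a_1(t)=(\sin t,\sin2t)$, $a_2(t)=(\cos t,\cos2t)$, and $\xi$ is Gaussian with mean $(2,2)$ and identity covariance. Each index carries two inequalities, so (A1) does not apply. The same mechanism can nevertheless be verified directly.

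**Proposition 2** *Start Algorithm 1 for (17) from the twelve points $2\pi j/11$, $j=0,\dots,11$. Then the cell $J=[8\pi/11,10\pi/11]$ is never bisected, $\lim f(x^k)<v^*$, and every cluster point is infeasible.*

*Proof* We first bound the iterates. One has $\|a_1\|\le5/4$, $\|a_2\|\le\sqrt2$, and

$$\mathbb P(\|\xi\|\le5)\ge1-e^{-2.17^2/2}>0.9.$$

So $(25/4,5/\sqrt2)$ is feasible, and $v^*<51.6$. Let $x$ be an iterate or a solution of (17). The index 0 gives $2x_2\ge4+1.28\sqrt2>5.8$, and the index $2\pi/11$ gives $x_1>0$. Hence $x_1<6.6$, and

$$0<x_1\le1.15\cdot2x_2. \tag{18}$$

Next we show that the midpoint $9\pi/11$ has gain zero. Solving two $2\times2$ systems gives

$$a_1(\tfrac{9\pi}{11})=\alpha_1a_1(\tfrac{8\pi}{11})+\beta_1a_1(\tfrac{20\pi}{11}),\qquad a_2(\tfrac{9\pi}{11})=\alpha_2a_2(\tfrac{10\pi}{11})+\beta_2a_1(\tfrac{18\pi}{11}),$$

with $\alpha_1=0.804\ldots$, $\beta_1=0.124\ldots$, $\alpha_2=0.680\ldots$ and $\beta_2=0.207\ldots$. All indices on the right belong to $I_0$. Moreover, $\alpha_1+\beta_1<1$ and $\alpha_2+1.15\beta_2<1$. Under (18), both inequalities at $9\pi/11$ therefore follow from those on $I_0$.

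Now we exhibit indices that are needed. Let $t\in[7\pi/11,\bar t]$, with $\bar t$ slightly larger than $8\pi/11$. Put

$$q_1:=-\frac{\cos2t}{\sin^3t},\qquad q_2:=-\frac{\cos t}{2\sin^3t},\qquad z:=(q_1,-q_2).$$

Then $q_1>0$. The function $q_2$ increases with $t$ and equals $0.275\ldots$ at $7\pi/11$ and $0.758\ldots$ at $8\pi/11$. So we may assume $q_2\in[1/4,4/5]$.

The function $\langle a_1(u),z\rangle=q_1\sin u-q_2\sin2u$ has value 1 and derivative 0 at $u=t$. By symmetry, its maximizers lie in $[\pi/2,\pi]$. Its critical points solve a quadratic equation in $\cos u$ with exactly one negative root. Hence $t$ is its only maximizer.

Evaluating at $u=3\pi/4$ gives $q_1/\sqrt2+q_2\le1$. Therefore, for every $u$,

$$\langle a_2(u),z\rangle\le q_2+\frac{q_1^2}{8q_2}\le q_2+\frac{(1-q_2)^2}{4q_2}\le\frac{13}{16}.$$

Since $1.15\cdot13/16<1$, the point $x_1z$ satisfies all inequalities strictly, except the first inequality at $t$, which is active. Thus, for any closed index set $I$ not containing $t$, the inequalities at $t$ remove a nonempty open set from $Z(x,I)$.

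The cell with right endpoint $8\pi/11$ always has its midpoint in $[7\pi/11,8\pi/11)$. So it always has positive gain, and $J$ is never selected.

Finally, let $x^*$ solve (17). Taking $t=\bar t$ shows that $\varphi(x^*,[0,2\pi]\setminus\operatorname{int}J)>0.9$. For some $\delta>0$, the point $(1-\delta)x^*$ is then feasible for every $I_k$. Hence $f(x^k)\le(1-\delta)^2v^*$ for all $k$. □

The realizations missed in this instance lie far in the tail of the distribution. The published experiments start from eleven points, and Proposition 2 does not contradict their numerical values.

## Conclusions

Under (A1)–(A3), the convergence of midpoint refinement from fine starting grids is decided by redundancy. Without redundant inequalities the method converges. With them it almost never does, although the remaining error is at most cubic in the initial mesh size. Grading the grid removes the defect and gives the optimal order of convergence in the objective value.

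Our analysis is confined to smooth affine Gaussian systems on an interval and to exact upper level solutions. It does not cover piecewise smooth data, such as the reservoir model of Berthold et al. (2022). The exact dimension of the exceptional set for two or more transition indices remains open, as does the behaviour of midpoint rules on higher-dimensional index sets.

## References

Azaïs J-M, Chassan M (2020) Discretization error for the maximum of a Gaussian field. Stoch Process Appl 130:545–559

Azaïs J-M, Wschebor M (2009) Level sets and extrema of random processes and fields. Wiley, Hoboken

Berthold H (2022) Solving probabilistic-robust optimization problems using methods from semi-infinite optimization. Dissertation, Technische Universität Kaiserslautern

Berthold H, Heitsch H, Henrion R, Schwientek J (2022) On the algorithmic solution of optimization problems subject to probabilistic/robust (probust) constraints. Math Methods Oper Res 96:1–37

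Binev P, Dahmen W, DeVore R (2004) Adaptive finite element methods with convergence rates. Numer Math 97:219–268

Blankenship JW, Falk JE (1976) Infinitely constrained optimization problems. J Optim Theory Appl 19:261–281

Cohen A, Dyn N, Hecht F, Mirebeau J-M (2012) Adaptive multiresolution analysis based on anisotropic triangulations. Math Comput 81:789–810

Falconer K (2014) Fractal geometry: mathematical foundations and applications, 3rd edn. Wiley, Chichester

Farshbaf-Shaker MH, Henrion R, Hömberg D (2018) Properties of chance constraints in infinite dimensions with an application to PDE constrained optimization. Set-Valued Var Anal 26:821–841

Glendinning P, Sidorov N (2015) The doubling map with asymmetrical holes. Ergod Theory Dyn Syst 35:1208–1228

González Grandón T, Heitsch H, Henrion R (2017) A joint model of probabilistic/robust constraints for gas transport management in stationary networks. Comput Manag Sci 14:443–460

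Imai S (2025) Accuracy of uniform inference on fine grid points. arXiv:2512.18627

McClure DE, Vitale RA (1975) Polygonal approximation of plane convex bodies. J Math Anal Appl 51:326–358

Prékopa A (1995) Stochastic programming. Kluwer, Dordrecht

Schneider R (2014) Convex bodies: the Brunn–Minkowski theory, 2nd edn. Cambridge University Press, Cambridge

Still G (2001) Discretization in semi-infinite programming: the rate of convergence. Math Program 91:53–69

Urbański M (1986) On Hausdorff dimension of invariant sets for expanding maps of a circle. Ergod Theory Dyn Syst 6:295–309

van Ackooij W, Geiersbach C, Zidani H (2026) Subdifferential formulas and optimality conditions for probust and robust PDE-constrained optimization. arXiv:2612.09695

van Ackooij W, Henrion R, Pérez-Aros P (2020) Generalized gradients for probabilistic/robust (probust) constraints. Optimization 69:1451–1479
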